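# A short proof of the Bayes-optimal overlap of binary estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copelli, Van den Broeck and Opper used the replica method to find how well a binary vector can estimate the binary symmetry breaking direction of a set of random patterns. We prove their formula at every load and for every pattern distribution of finite energy, smooth or not. The patterns are traded one at a time for a Gaussian field, and the distribution of the center of mass is read from the response of the free energy to a few noisy hints.

---

Replica calculations predict sharply what can be learned from a number of examples proportional to the dimension. When the estimate has to be discrete, its performance depends on the whole distribution of the components of the posterior mean. Copelli, Van den Broeck and Opper [1] found this distribution in a model of unsupervised learning and deduced the optimal overlap $R_{bb}$ of a binary vector. They use the replica trick twice and assume replica symmetry, and we know of no earlier proof of their result. The closest rigorous work concerns supervised generalized linear models, whose free energy was obtained by adaptive interpolation [2,3] and from a Hamilton–Jacobi equation [4]. Those proofs deform all patterns at once and integrate by parts in a smooth model; singular models are reached in [2] by further approximation. Posterior marginals have called for a separate analysis, as in [5].

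The proof given here, which ends in eq. (21), avoids this machinery. We remove the patterns one at a time, as Reeves and Pfister did in the linear model [6]. The effect of one pattern follows from a second moment with three terms, so the pattern density is never differentiated. One discrete sum rule gives both bounds on the free energy, and the marginals follow from that same free energy. Only textbook tools are assumed.

We keep the model of [1]. The vector $B$ is uniform on $\{\pm1\}^N$, and $\sigma$ is the uniform measure on the sphere $|\xi|^2=N$. Given $B$, the patterns $\xi^1,\dots,\xi^p$ are independent with density $\rho(B\cdot\xi/\sqrt N)/c_N$ relative to $\sigma$, and $p/N\to\alpha>0$. Here $\rho=\mathcal Ne^{-U}$ is normalized by $\int\mathcal Dt\,\rho=1$, with $\mathcal Dt$ the standard Gaussian measure. The function $U$ may be discontinuous and may take the value $+\infty$. We only ask that the energy per pattern be finite: $\int\mathcal Dt\,\rho|U|<\infty$.

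As in [1], an infinitesimal field distinguishes $B$ from $-B$. We realize it as an observation $y_h=hB+W_h$, with $W$ a Brownian motion in $\mathbb R^N$, and write
$$a\approx b\quad\text{for}\quad\lim_{h\downarrow0}\limsup_{N\to\infty}\mathbb E|a-b|=0 .$$
The field will be removed at the end. As a device of the proof we also allow $n$ *hints* $s_1,\dots,s_n$, with $n/N\to\epsilon\in[0,1)$. Independently, $s_i=\pm B_i$ with probabilities $(1\pm\theta)/2$, where $0<\theta<1$. With $k$ patterns the partition function is
$$Z_k(h)=2^{-N}\sum_{J\in\{\pm1\}^N}e^{y_h\cdot J-Nh/2}\prod_{\mu\le k}\rho\Big(\frac{J\cdot\xi^\mu}{\sqrt N}\Big)\prod_{i\le n}(1+\theta s_iJ_i).\tag{1}$$
Its Gibbs measure $\langle\cdot\rangle$ is the posterior law of $B$. Let $J,J'$ be independent samples from it, $m=\langle J\rangle$ the center of mass, and $C$ the covariance matrix. Put
$$\Phi_k(h)=\mathbb E\ln Z_k(h)/N,\qquad q_k(h)=\mathbb E|m|^2/N .$$
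The process $\bar W_h=y_h-\int_0^hm\,du$ is a Brownian motion in the filtration of the data, and $dZ=Z\,m\cdot dy$. Itô's formula therefore gives the familiar equations of stochastic localization [7],
$$d\ln Z=m\cdot d\bar W+\tfrac12|m|^2dh,\qquad dm=C\,d\bar W,\tag{2}$$
and their averages [8],
$$\Phi_k'=q_k/2,\qquad q_k'=\mathbb E\operatorname{tr}C^2/N\ge0.\tag{3}$$

Without patterns the sites decouple, and $\Phi_0=\psi+(n/N)\chi$. In terms of $T_r=\tanh(r+\sqrt r\,z)$, with $z$ standard normal,
$$\begin{gathered}\psi(r)=\mathbb E\ln\cosh(r+\sqrt r\,z)-\frac r2,\qquad\chi(r)=\mathbb Ef(\theta T_r),\\ f(x)=\sum_\pm\frac{1\pm x}2\ln(1\pm x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.\end{gathered}\tag{4}$$
For a single site in the field $r$, the product $B_1m_1$ has the law of $T_r$. So by (3) the function
$$F_B^2(\sqrt r):=\mathbb ET_r=\mathbb ET_r^2=2\psi'(r)$$
increases strictly from $0$ to $1$, and $\chi$ is nondecreasing by Jensen's inequality. Both are continuous on $[0,\infty]$, with $T_\infty=1$. Also, $\psi(r)-r/2$ decreases strictly to $-\ln2$.

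The patterns enter through
$$\begin{gathered}X(t;R)=\int\mathcal Dz\,\rho\big(Rt+\sqrt{1-R^2}\,z\big),\qquad Y=\frac{\partial_tX}R,\\ \Psi(q)=\int\mathcal Dt\,(X\ln X)(t;\sqrt q),\qquad\mathcal F^2(R)=\alpha\int\mathcal Dt\,\frac{Y^2}X.\end{gathered}\tag{5}$$
Evaluate $X$ and $Y$ at $(w_q/\sqrt q;\sqrt q)$, where $w$ is a scalar Brownian motion. Then $X=\mathbb E[\rho(w_1)|w_q]$ and $dX=Y\,dw$, and both functions solve the backward heat equation. Since $X\ln X$ lies between $-1/e$ and $\mathbb E[(\rho\ln\rho)(w_1)|w_q]$, we may take expectations in Itô's formula:
$$2\alpha\Psi(q)=\int_0^q\mathcal F^2(\sqrt u)\,du,\qquad0\le q\le1.\tag{6}$$
The ratio $Y^2/X$ is convex in $(X,Y)$, hence a continuous submartingale for $0<q<1$. Thus $\mathcal F$ is nondecreasing, and it is finite and continuous below $1$; its values at $0$ and $1$ are defined as limits. In particular $\Psi$ is continuous, nondecreasing and convex.

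We first establish the replica symmetric free energy, in the presence of field and hints:
$$\lim_{N\to\infty}\Phi_p(h)=\Phi(h,\epsilon):=\sup_{r\ge0}\Big\{\psi(h+r)+\epsilon\chi(h+r)+\min_{0\le q\le1}\big[\alpha\Psi(q)-rq/2\big]\Big\}.\tag{7}$$

Consider the effect of one more pattern. For $|v|^2\le N$ let
$$X_v(\xi)=\int\mathcal Dz\,\rho\Big(v\cdot\xi/\sqrt N+\sqrt{1-|v|^2/N}\,z\Big),\qquad g=\langle X_J\rangle .$$
Given the data, a new pattern has density $g/c_N$, and it multiplies $Z$ by $g$. Therefore
$$\Delta_k(h):=N[\Phi_{k+1}(h)-\Phi_k(h)]=c_N^{-1}\,\mathbb E\int g\ln g\,d\sigma.\tag{8}$$
The projection of $\sigma$ on a plane has density $\frac{N-2}{2\pi N}(1-|x|^2/N)_+^{(N-4)/2}$. For $N>4$ this is at most $e^2$ times the Gaussian density, and it converges to that density pointwise and in total variation. Hence $c_N\to1$, and Jensen's inequality gives
$$\int(G\ln G-M)_+\,d\sigma\le e^2\int\mathcal Dt\,(\rho\ln\rho-M)_+\qquad(G=g\text{ or }X_v).\tag{9}$$
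So all these functions $G\ln G$ are uniformly integrable.

We claim that, for any sequence of probability measures on the cube under which $J\cdot J'/N\to q$ in probability,
$$\int|g-X_m|\,d\sigma\to0,\qquad\int g\ln g\,d\sigma\to\Psi(q).\tag{10}$$
The argument is a second moment of the kind used for random projections [9]. Suppose first that $\rho$ is bounded. Let $K(c)=\mathbb E\rho(t)\rho(t')$, a continuous function of the correlation $c$ of two standard normals. The product $X_vX_{v'}$ depends only on a planar projection, so $\int X_vX_{v'}\,d\sigma=K(v\cdot v'/N)+o(1)$ uniformly. Thus
$$\int(g-X_m)^2d\sigma=\Big\langle K\Big(\frac{J\cdot J'}N\Big)\Big\rangle-2\Big\langle K\Big(\frac{J\cdot m}N\Big)\Big\rangle+K\Big(\frac{|m|^2}N\Big)+o(1).$$
This vanishes, because the last two arguments are averages of the first and so also tend to $q$. An unbounded $\rho$ can be replaced by a truncation $\tilde\rho$, which moves $g$ and $X_m$ by at most $e^2\int\mathcal Dt\,|\rho-\tilde\rho|$ in $L^1(\sigma)$. This proves the first limit.

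For the second limit, (9) lets us replace $x\ln x$ by the bounded, uniformly continuous function $\min(x\ln x,M)$. We may then replace $g$ by $X_m$, and $\sigma$ by the Gaussian measure. Letting $M\to\infty$ leaves $\Psi(|m|^2/N)$, which tends to $\Psi(q)$. By compactness, (10) is uniform in $q$.

To apply (10) we need self-averaging. Fix $A<\infty$. The following estimates are uniform in $k\le p$ and $h\le A$. Reflecting the axes shows that $\mathbb E[\ln Z|B]$ does not depend on $B$. Given $B$, the data consist of $\nu=O(N)$ independent items: patterns, components of $y_h$, and hints.

Let $\ell_j$ be the amount by which $\ln Z$ drops when the factor of item $j$ is deleted. For a hint it is bounded, and for $y_i$ it is at most $|y_i|+h/2$ in absolute value. For a pattern it is $\ln g$, with $g$ built from the other items, at a point of density $g/c_N$. By (9), the $\ell_j$ are uniformly integrable. When the items are revealed in turn, the $j$th martingale increment of $\ln Z$ equals that of $\ell_j$. Truncating the $\ell_j$ at a large level $M$ and using orthogonality, we obtain
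$$\mathbb E|\ln Z-\mathbb E\ln Z|\le M\sqrt\nu+2\nu\sup_j\mathbb E\big[|\ell_j|;\,|\ell_j|>M\big],\quad\text{so}\quad\mathbb E|\ln Z-\mathbb E\ln Z|=o(N).\tag{11}$$

The field now forces the overlap to concentrate, as side information does in [10]. Since $\operatorname{tr}C\le N$,
$$\big\langle(J\cdot J'-|m|^2)^2\big\rangle=\operatorname{tr}C^2+2\,m\cdot Cm\le3N\sqrt{\operatorname{tr}C^2}.$$
By (3), $\int_0^\infty\mathbb E\operatorname{tr}C^2\,dh\le N$. So $J\cdot J'/N$ is close to $Q_h=|m|^2/N$ on average over $h\le A$.

Next fix $\delta>0$. By (2), the integral $\int_h^{h+\delta}Q_u\,du$ is $2/N$ times the difference between an increment of $\ln Z$ and a stochastic integral of variance at most $N\delta$. It is therefore self-averaging. As $m$ is a martingale, for $h\le u\le h+\delta$ we have
$$\mathbb E|Q_u-Q_h|\le2\sqrt{q_k(h+\delta)-q_k(h)},$$
and the right side has integral at most $2\sqrt{A\delta}$ over $h\le A$. Letting $N\to\infty$ and then $\delta\to0$ gives $\int_0^A\mathbb E\langle|J\cdot J'/N-q_k(h)|\rangle\,dh\to0$. With (8)–(10), this yields
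$$\max_{k\le p}\int_0^A\big|\Delta_k(h)-\Psi(q_k(h))\big|\,dh\to0.\tag{12}$$

We now trade patterns for field, along a discrete version of the adaptive path of [2,3]. Let $a:[0,1]\to[0,L]$ be nondecreasing. Start from $h_p=h$ and set
$$x_k=q_k(h_{k+1}),\qquad h_k=h_{k+1}+a(x_k)/N,\qquad k=p-1,\dots,0 .$$
By (3) and (8),
$$N[\Phi_{k+1}(h_{k+1})-\Phi_k(h_k)]=\Psi(x_k)-\tfrac12a(x_k)x_k+e_k(h_{k+1}),$$
where $|e_k(u)|\le|\Delta_k(u)-\Psi(q_k(u))|+L[q_k(u+L/N)-q_k(u)]$. By (12), $e_k\to0$ in $L^1$ on bounded intervals, uniformly in $k$.

Since $a$ and $q_k$ are nondecreasing, the map $h\mapsto h_{k+1}$ never shrinks distances. It also moves points by at most $Lp/N$. Hence $\int_0^A|e_k(h_{k+1})|\,dh\le\int_0^{A+Lp/N}|e_k(u)|\,du$. Summing over $k$ gives the sum rule
$$\Phi_p(h)=\Phi_0(h+r)+\frac1N\sum_{k<p}\Big[\Psi(x_k)-\tfrac12a(x_k)x_k\Big]+o(1),\qquad r=\frac1N\sum_{k<p}a(x_k),\tag{13}$$
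with an error that vanishes in $L^1([0,A],dh)$.

For the lower bound in (7), take $a$ constant. Then $r$ can be given any value, and each bracket is at least its minimum over $x_k$.

For the upper bound, take $a(x)=2\Psi'(\min(x,b))$ with $b<1$. By convexity, for every $q\in[0,1]$ each bracket is at most $\Psi(q)-\frac12a(x_k)q+\Psi(1)-\Psi(b)$. Summing and minimizing over $q$, we find
$$\Phi_p(h)\le\Phi(h,\epsilon)+\alpha[\Psi(1)-\Psi(b)]+o(1).$$
All the free energies are $\frac12$-Lipschitz in $h$, so both bounds hold pointwise. Letting $b\to1$ proves (7).

The order parameters of Gibbs learning come from the function maximized in (7) at $h=\epsilon=0$,
$$\phi_\alpha(r)=\psi(r)+\min_q\,[\alpha\Psi(q)-rq/2].$$
It is continuous on $[0,\infty]$, with $\phi_\alpha(\infty)=\alpha\Psi(1)-\ln2$. Let $\hat R_G$ be its largest maximizer, and put $R_G=R_B^2=2\psi'(\hat R_G)$. Suppose $\hat R_G<\infty$. For any load $\alpha'>0$ and $r=2\alpha'\Psi'(R_G)$, the convexity of $\Psi$ and $\psi$ gives
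$$\begin{aligned}\phi_{\alpha'}(r)&=\psi(r)-rR_G/2+\alpha'\Psi(R_G)\\&\ge\psi(\hat R_G)-\hat R_GR_G/2+\alpha'\Psi(R_G)\ \ge\ \phi_\alpha(\hat R_G)+(\alpha'-\alpha)\Psi(R_G).\end{aligned}\tag{14}$$
The first inequality is strict unless $r=\hat R_G$. Taking $\alpha'=\alpha$, we recover the saddle point equations of [1]:
$$\hat R_G=\mathcal F^2(R_B),\qquad R_G=F_B^2\big(\mathcal F(\sqrt{R_G})\big).\tag{15}$$
They also hold if $\hat R_G=\infty$, because a finite $\mathcal F(1)$ would make $\phi_\alpha$ strictly decreasing at large $r$.

The expression in braces in (7) equals $\phi_\alpha(r)+h\psi'(r)+\epsilon\chi(r)+o(h+\epsilon)$, uniformly in $r$. As $h,\epsilon\downarrow0$, its maximizers approach those of $\phi_\alpha$. Since $\psi'$ and $\chi$ are continuous and nondecreasing, the largest one prevails:
$$\Phi(h,\epsilon)=\Phi(0,0)+\tfrac12hR_G+\epsilon\chi(\hat R_G)+o(h+\epsilon).\tag{16}$$
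By (3), $q_p(h)/2$ lies between the slopes of $\Phi_p$ on $[0,h]$ and on $[h,2h]$. Hence
$$q_p(h)\approx R_G,\qquad\text{both for }n=0\text{ and for }n=\lfloor hN\rfloor.\tag{17}$$

We next find the distribution of the center of mass. The idea of differentiating with respect to the amount of side information comes from the EXIT functions of coding theory [11]. From now on $k=p$ and $n=\lfloor hN\rfloor$. We write $m^{(i)}$ for the center of mass given the first $i$ hints, and $m=m^{(0)}$. Hint $i$ multiplies $Z$ by $1+\theta s_im_i^{(i-1)}$, so (7), (11) and (16) give
$$\frac1n\sum_{i\le n}\ln\big(1+\theta s_im_i^{(i-1)}\big)\approx\chi(\hat R_G).\tag{18}$$
The hints hardly move a site that has received none. Indeed, by symmetry among such sites and the martingale property,
$$\mathbb E\big(m_i^{(i-1)}-m_i\big)^2\le\mathbb E\big(m_N^{(n)}-m_N\big)^2\le\frac{\mathbb E|m^{(n)}|^2-\mathbb E|m|^2}{N-n}\approx0,$$
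where the last step is (17). So $m_i^{(i-1)}$ may be replaced by $m_i$ in (18). Taking the conditional expectation given the patterns and the field turns each term into $f(\theta m_i)$. Averaging over the choice of the $n$ sites then shows that
$$\frac1N\sum_{i\le N}u(m_i)\approx\mathbb E\,u(T_{\hat R_G})\tag{19}$$
for $u(x)=f(\theta x)$ and every $\theta\in(0,1)$.

The functions $u$ satisfying (19) form a closed subspace of $C[-1,1]$ that contains the constants. Letting $\theta\to0$ in the series (4) shows successively that it contains $x^2,x^4,\dots$. By the Weierstrass theorem, (19) holds for every even continuous $u$. Given the data, $B_1=\pm1$ with probabilities $(1\pm m_1)/2$, just as for a single site. So $B_1m_1$ converges in law to $T_{\hat R_G}$, which is the distribution predicted in [1].

It remains to clip. Let $v$ be any estimator with $|v|^2\le N$, built from the patterns, the field $y_h$ and independent randomness. By (3), at some field $h'\in[h,2h]$ we have $\mathbb E\operatorname{tr}C^2\le N/h$. Splitting $B-m$ at the center of mass for the field $h'$, we get
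$$\frac1N\,\mathbb E|v\cdot(B-m)|\le(Nh)^{-1/4}+\sqrt{q_p(2h)-q_p(h)}\approx0.\tag{20}$$
For binary $v$ we have $|v\cdot m|\le\sum_i|m_i|$, with equality for the clipped vector $J_{bb}=\operatorname{sign}m$ [12]. By (19) with $u(x)=|x|$,
$$\frac1N\sum_i|m_i|\approx\mathbb E|T_{\hat R_G}|=\mathbb E\operatorname{sign}T_{\hat R_G}=1-2H\big(\hat R_G^{1/2}\big),\qquad H(x)=\int_x^\infty\mathcal Dt .$$
The first equality holds because, for a single site, $\mathbb E|m_1|=\mathbb E[B_1\operatorname{sign}m_1]$. Together with (15) and (20), this proves the main result of [1].

*For every $\alpha>0$ and every $U$ of finite energy, the clipped center of mass has overlap $J_{bb}\cdot B/N\approx R_{bb}$, where*
$$R_{bb}=1-2H\big(F_B^{-1}(R_B)\big)=1-2H\big(\mathcal F(R_B)\big).\tag{21}$$
*No binary estimator $v$ does better, even up to sign: $(|v\cdot B|/N-R_{bb})_+\approx0$. Here $R_B=\sqrt{R_G}$, and $R_G$ is the solution of (15) selected by the largest maximizer of $\phi_\alpha$.*

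Although [1] assumes the field throughout, it can be dispensed with away from first order transitions. By (14), and directly if $\hat R_G=\infty$, the function $\alpha\mapsto\max\phi_\alpha$ is convex, with a supporting line of slope $\Psi(R_G)$. Let $\alpha$ be a point where it is differentiable; this excludes only countably many loads. By Jensen's inequality $\Delta_k(0)$ is nondecreasing in $k$, so (7) gives $\Delta_p(0)\to\Psi(R_G)$.

On the other hand, (20) with $v=J'$ and $v=m$, together with (19), gives $J\cdot J'/N\approx|m|^2/N\approx R_G$. So $\Delta_p(h)\approx\Psi(R_G)$ by (10). Let $g^0$ be $g$ at zero field. The difference $\Delta_p(h)-\Delta_p(0)$ is the mean relative entropy of $g/c_N$ with respect to $g^0/c_N$. Pinsker's inequality and (10) thus give $\int|X_m-g^0|\,d\sigma\approx0$. Now draw $m'$ afresh from the conditional law of $m$ given the patterns. Then $\int|X_m-X_{m'}|\,d\sigma\approx0$.

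Suppose $R_G>0$, so that $U$ is not constant. Along any sequence on which this distance vanishes and both squared norms are $NR_G+o(N)$, let $c$ be a limit point of the cosine between $m$ and $m'$. Then $X(t;R_B)=X(t';R_B)$ almost surely, for standard normals of correlation $c$. Gaussian smoothing is injective, so $X(\cdot\,;R_B)$ is not constant, and it is even only if $U$ is. Hence either $c=1$, or $c=-1$ and $U$ is even.

If $U$ is not even, it follows that $|m-m'|^2/N\approx0$. Then $m$ is equally close to its conditional mean given the patterns, which is the center of mass at zero field, and (21) holds at $h=0$. If $U$ is even, then $\min_\pm|m\pm m'|^2/N\approx0$. By (20), the vector $\operatorname{sign}m'$, which uses only the patterns, attains $R_{bb}$ up to the unavoidable sign. For $R_G=0$ both conclusions are immediate.

The last part of [1] asks whether $R_{bb}$ can be reached by minimizing a potential over binary vectors. A separate replica symmetric ansatz leads there to the equation $R_{opt}=1-2H(\mathcal F(R_{opt}))$ for the best potential. We do not justify that ansatz, and nothing above depends on it. Granting the equation, the comparison made in [1] can be completed.

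Equality in the submartingale inequality for $Y^2/X$ forces $Y/X$ to be constant at the later time. Then $X$ is an exponential, and so is $\rho$. Thus $\mathcal F$ is strictly increasing unless $U$ is affine. If $0<R_G<1$, we also have
$$R_{bb}=\mathbb E|T_{\hat R_G}|<\big(\mathbb ET_{\hat R_G}^2\big)^{1/2}=R_B .$$
For non-affine $U$, eq. (21) then gives $1-2H(\mathcal F(R_{bb}))<R_{bb}$. So $R_{bb}$ does not solve the equation for $R_{opt}$, and the smallest solution lies strictly below it. The linear case noticed in [1] is the only exception.

**References**

[1] M. Copelli, C. Van den Broeck and M. Opper, Bayes-optimal performance in a discrete space, *J. Phys. A* **32**, L555 (1999).

[2] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, *PNAS* **116**, 5451 (2019); arXiv:1708.03395.

[3] J. Barbier and N. Macris, The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference, *Probab. Theory Relat. Fields* **174**, 1133 (2019).

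[4] H.-B. Chen and J. Xia, Free energy of multi-layer generalized linear models, arXiv:2108.12615.

[5] M. Sáenz and P. Sur, Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out, arXiv:2601.00091.

[6] G. Reeves and H. D. Pfister, The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact, arXiv:1607.02524.

[7] R. Eldan, *Geom. Funct. Anal.* **23**, 532 (2013); A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization, arXiv:2109.00709.

[8] D. Guo, S. Shamai and S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, *IEEE Trans. Inf. Theory* **51**, 1261 (2005).

[9] P. Diaconis and D. Freedman, Asymptotics of graphical projection pursuit, *Ann. Statist.* **12**, 793 (1984).

[10] A. Montanari, Estimating random variables from random sparse observations, arXiv:0709.0145; S. B. Korada and N. Macris, Tight bounds on the capacity of binary input random CDMA systems, arXiv:0803.1454.

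[11] C. Méasson, A. Montanari, T. Richardson and R. Urbanke, The generalized area theorem and some of its consequences, *IEEE Trans. Inf. Theory* **55**, 4793 (2009).

[12] T. L. H. Watkin, A. Rau and M. Biehl, The statistical mechanics of learning a rule, *Rev. Mod. Phys.* **65**, 499 (1993).
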